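\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\wh}{\widehat}
\newcommand{\clip}{\operatorname{clip}}

\title{An Elementary Proof of Asymptotic Normality for\\ Double Spatial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression coefficients estimated from point-referenced data can be biased when an unmeasured function of location affects both treatment and response. Double Spatial Regression (DSR) removes the spatial trends by Kriging and then regresses residuals on residuals. Wiecha, Hoppin and Reich showed that, when the trends are estimated by the training-validation procedure of Eberts and Steinwart, DSR is root-$n$ asymptotically normal and has a valid closed-form variance estimate. Their proof rests on the general theory of double machine learning and on convergence rates obtained by empirical process methods. We give a short, self-contained proof under the same assumptions that uses neither. A leave-one-out identity bounds the risk of clipped Kriging by two functions of its hat matrix. One is controlled by a Taylor expansion, and the other by smoothing the trend and applying the Cauchy--Schwarz inequality.
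\end{abstract}

\section{Introduction}

Environmental exposures and health outcomes often vary together over space for reasons that are not measured. The resulting spatial confounding can bias a regression coefficient even when the model has a spatial random effect (Reich et al., 2006; Paciorek, 2010). Pim et al.\ (2026) review the proposed remedies. One is to remove a fitted spatial trend from every variable and work with the residuals (Thaden and Kneib, 2018), which is the spatial form of the estimator of Robinson (1988).

Wiecha et al.\ (2024) call a cross-fitted version of this method Double Spatial Regression (DSR). Their Theorem 1 gives its limiting distribution under explicit smoothness conditions on the trends. The proof verifies the orthogonality, moment and derivative conditions of Theorems 3.1 and 3.2 of Chernozhukov et al.\ (2018), and takes the Kriging rates from Theorems 3.3 and 3.6 of Eberts and Steinwart (2013). We know of no other proof. The first of these two inputs can be replaced by direct algebra, as sketched in the introduction of Chernozhukov et al.\ (2018) and carried out in related problems by Shah and Peters (2020) and Aradillas Fernandez et al.\ (2026). That still leaves most of the difficulty in the rates, whose proofs use entropy numbers of Gaussian reproducing kernel Hilbert spaces and oracle inequalities from empirical process theory (see also Hamm and Steinwart, 2021).

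Leave-one-out arguments are a simpler source of risk bounds. They were used by Forster and Warmuth (2002), and by Mourtada et al.\ (2021, Theorem 1) for clipped least squares, which is the argument closest to ours. For ridge regression, Mourtada and Rosasco (2022) assume that the regression function lies in the kernel's Hilbert space, which need not hold here. Va\v{s}kevi\v{c}ius and Zhivotovskiy (2023, Theorem 2.2) drop that assumption, but their bound contains a product of squared residuals and leverages that remains to be controlled.

We prove the theorem from first principles, including the rates and the selection of hyperparameters. The main observation is that the clipping already required by the theorem reduces the prediction risk of Kriging to a fixed-design bias and variance. Both can then be bounded using only the sample correlation matrix. No reproducing kernel Hilbert spaces, covariance operators, entropy bounds or functional derivatives appear. Beyond elementary inequalities, the probabilistic tools are the law of large numbers, the central limit theorem and Slutsky's lemma.

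\section{Double Spatial Regression}

\subsection{Model and notation}

The observations $(Y_i,X_i,S_i)\in\R\times\R^p\times\R^d$, $i=1,\dots,n$, are i.i.d.\ from a distribution $P$ and consist of a response, regressors and a location. The model is
\begin{equation}\label{e:model}
\begin{aligned}
Y_i&=X_i^T\beta_0+g_0(S_i)+U_i, & E(U_i\mid X_i,S_i)&=0,\\
X_i&=m_0(S_i)+V_i, & E(V_i\mid S_i)&=0,
\end{aligned}
\end{equation}
where $m_0=(m_{01},\dots,m_{0p})^T$. The trend of the response is $h_0=m_0^T\beta_0+g_0$, so that
\begin{equation}\label{e:resid}
Y_i-h_0(S_i)=V_i^T\beta_0+U_i .
\end{equation}

We write $\En$ for the average over $i=1,\dots,n$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the norm of $L_q(\R^d)$. With $P_S$ the law of $S_i$, put $\|f\|_P^2=\int f^2\,dP_S$; this is random when $f$ is a fitted function. The letter $C$ denotes constants that do not depend on $n$.

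\subsection{Double Spatial Regression estimator}\label{s:est}

Let $C_\gamma(x,y)=\exp(-\|x-y\|^2/\gamma^2)$ and $\clip_M(z)=\max\{-M,\min(z,M)\}$. Let $Z$ stand for $Y$ or a coordinate of $X$. Given a training set $\mathcal T$ of size $N$ and hyperparameters $\theta=(\lambda,\gamma)$, the clipped Kriging estimate of the trend of $Z$ is
\begin{equation}\label{e:krig}
\wh f_\theta(x)=\clip_M\Big[C_\gamma(x,S_{\mathcal T})\big\{C_\gamma(S_{\mathcal T},S_{\mathcal T})+N\lambda I\big\}^{-1}Z_{\mathcal T}\Big].
\end{equation}
The hyperparameters range over a deterministic grid $\Theta_n=\Lambda_n\times\Gamma_n\subset(0,1]^2$ of size polynomial in $n$. The gaps that $\Lambda_n$ leaves in $(0,1]$ have length $O(n^{-1})$, and those that $\Gamma_n$ leaves have length $O(n^{-1/\max(4,d+2)})$. This includes the evenly spaced grids in Algorithm S2 of Wiecha et al.\ (2024), whose spacings are of order $n^{-1}$ and $n^{-1/4}$.

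\medskip\noindent\textbf{Algorithm 1} (DSR with a fixed number $K\ge2$ of folds).
\begin{enumerate}
\item Divide the sample at random into $K$ folds of equal size.
\item For each fold, split its complement into a training half and a validation half. For each of the $p+1$ choices of $Z$, compute (\ref{e:krig}) on the training half, and let $\wh\theta\in\Theta_n$ minimize the mean squared prediction error on the validation half. Evaluate $\wh f_{\wh\theta}$ on the fold to obtain $\wh h_0(S_i)$ or $\wh m_{0j}(S_i)$.
\item With $\wh V_i=X_i-\wh m_0(S_i)$ and $\wh J=\En\wh V_i\wh V_i^T$, return
\[
\wh\beta=\wh J^{-1}\En\big[\wh V_i\{Y_i-\wh h_0(S_i)\}\big],\qquad
\wh{\mathrm{Var}}(\wh\beta)=n^{-1}\wh J^{-1}\En\big[\wh U_i^2\wh V_i\wh V_i^T\big]\wh J^{-1},
\]
where $\wh U_i=Y_i-\wh h_0(S_i)-\wh V_i^T\wh\beta$.
\end{enumerate}

Step 2 is the procedure of Eberts and Steinwart (2013), which Assumption A5 of the original theorem prescribes. Its output is the selected fit from the training half (see also Hamm and Steinwart, 2021, Section 2). The Kriging formulas displayed in Algorithm S2 are written with the whole fold complement, and can be read as a refit after selection. We follow A5. The rate theorems quoted in the original proof do not cover such a refit, and we make no claim about it either.

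\subsection{Regularity conditions}

A function $f\in L_b(\R^d)$, $1\le b\le\infty$, belongs to the Besov space $B^\alpha_{b,\infty}$ if, with $r=\lfloor\alpha\rfloor+1$,
\begin{equation}\label{e:besov}
\|\Delta_t^rf\|_b\le C\|t\|^\alpha\ \text{ for all }t\in\R^d,\qquad
\Delta^r_tf(x)=\sum_{j=0}^r(-1)^j\binom rj f(x+jt).
\end{equation}
The assumptions below are those of Wiecha et al.\ (2024), with the same numbering. We omit three requirements that are not needed: positive conditional variances, a boundary of probability zero, and boundedness of the trends outside the spatial domain.

\begin{enumerate}
\item[A1)] Model (\ref{e:model}) holds.
\item[A2)] Each of $U_i,V_{i1},\dots,V_{ip}$ is bounded or normal, and has conditional variance at most $C$ given $S_i$. The matrices $J=E(V_iV_i^T)$ and $\Omega=E(U_i^2V_iV_i^T)$ are positive definite.
\item[A3)] The locations lie in a unit ball and have a density $p_S\in L_q(\R^d)$ for some $q\ge1$. Define $s\in[1,\infty]$ by $1/q+1/s=1$.
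\item[A4)] Each of $h_0(S_i),m_{01}(S_i),\dots,m_{0p}(S_i)$ lies in an interval $[-M,M]$. Here $M$ is a bound on the corresponding observed variable if its error in (\ref{e:model}) is bounded, and $M=1$ if that error is normal.
\item[A5)] The trends are estimated as in Step 2 of Algorithm 1 and clipped at these levels $M$. (For normal errors the original level is $\min\{1,C\sqrt{\log n}\}$, which equals $1$ for large $n$.)
\item[A6)] $m_{0j}\in L_2(\R^d)\cap B^{\alpha_X}_{2s,\infty}$ for every $j$ and $h_0\in L_2(\R^d)\cap B^{\alpha_Y}_{2s,\infty}$, where $\alpha_X,\alpha_Y\ge1$, $\alpha_X>d/2$ and $\alpha_Y>d^2/(4\alpha_X)$.
\end{enumerate}

\begin{theorem}[Wiecha et al., 2024]\label{t:1}
Under A1--A6, with $\Sigma=J^{-1}\Omega J^{-1}$, the output of Algorithm 1 satisfies
\[
\sqrt n\,\Sigma^{-1/2}(\wh\beta-\beta_0)\xrightarrow{D}N(0,I_p)
\quad\text{and}\quad
\wh{\mathrm{Var}}(\wh\beta)^{-1/2}(\wh\beta-\beta_0)\xrightarrow{D}N(0,I_p).
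\]
\end{theorem}

\section{Proof of Theorem 1}

Lemma \ref{l:plr} reduces the theorem to convergence rates for the trends. Lemmas \ref{l:loo} and \ref{l:rate} show that one grid point attains these rates, and Lemma \ref{l:val} shows that validation preserves them. The sample splits are independent of the data, so we treat them as fixed.

\subsection{Inference in the partially linear model}

This part is the standard cross-fitting calculation mentioned in the introduction.

\begin{lemma}[Second stage]\label{l:plr}
Assume A1 and A2, and let $0<\rho\le1/4$. Suppose that on each fold the errors $\wh h_0-h_0$ and $\wh m_{0j}-m_{0j}$ are bounded by a constant, $P_S$-almost everywhere, and that
\[
\|\wh h_0-h_0\|_P=o_P(n^{-\rho}),\qquad \|\wh m_{0j}-m_{0j}\|_P=o_P(n^{-(1/2-\rho)}),\quad j=1,\dots,p.
\]
Then the conclusions of Theorem \ref{t:1} hold.
\end{lemma}

\begin{proof}
Put $a_i=(m_0-\wh m_0)(S_i)$ and $b_i=(h_0-\wh h_0)(S_i)-a_i^T\beta_0$. Then $\wh V_i=V_i+a_i$, and (\ref{e:resid}) gives $Y_i-\wh h_0(S_i)-\wh V_i^T\beta_0=U_i+b_i$. Define
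\[
D_i=\wh V_i(U_i+b_i)-V_iU_i=L_i+a_ib_i,\qquad L_i=V_ib_i+a_iU_i .
\]

\textbf{Step 1.} Condition on the data outside one fold. Within the fold, $a_i$ and $b_i$ are then fixed functions of $S_i$, with second moments $o_P(n^{2\rho-1})$ and $o_P(n^{-2\rho})$. By A1 and A2, the $L_i$ are i.i.d.\ with mean zero and second moment $o_P(1)$. Applying Markov's inequality conditionally and adding over the $K$ folds gives
\[
\En\|a_i\|^2=o_P(n^{2\rho-1}),\quad \En b_i^2=o_P(n^{-2\rho}),\quad
\|\sqrt n\,\En L_i\|^2+\En\|L_i\|^2=o_P(1).
\]
By Cauchy--Schwarz, $\En a_ib_i=o_P(n^{-1/2})$. Since $b_i$ is bounded, it follows that
\begin{equation}\label{e:D}
\sqrt n\,\En D_i=o_P(1),\qquad \En\|D_i\|^2=o_P(1).
\end{equation}

\textbf{Step 2.} For i.i.d.\ square integrable vectors $x_i$, Cauchy--Schwarz and the law of large numbers show that
\begin{equation}\label{e:gram}
\En\|\wh x_i-x_i\|^2=o_P(1)\quad\text{implies}\quad \En\wh x_i\wh x_i^T\xrightarrow{P}E(x_ix_i^T).
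\end{equation}
Taking $x_i=V_i$ gives $\wh J\to J$ in probability. By (\ref{e:D}) and the central limit theorem,
\[
\sqrt n(\wh\beta-\beta_0)=\wh J^{-1}\sqrt n\,\En(V_iU_i+D_i)\xrightarrow{D}N(0,\Sigma).
\]
Next, $\wh V_i\wh U_i-V_iU_i=D_i-\wh V_i\wh V_i^T(\wh\beta-\beta_0)$, and $\En\|\wh V_i\|^4=O_P(1)$ because $a_i$ is bounded. Hence (\ref{e:gram}) applies with $x_i=V_iU_i$, and $n\wh{\mathrm{Var}}(\wh\beta)\to\Sigma$ in probability. Slutsky's lemma gives the second conclusion.
\end{proof}

\subsection{Convergence rate of clipped Kriging}

Throughout this subsection the pairs $(S_i,Z_i)$ are i.i.d., with
\begin{equation}\label{e:reg}
Z_i=f(S_i)+\epsilon_i,\qquad |f(S_i)|\le M,\qquad E(\epsilon_i\mid S_i)=0,\qquad E(\epsilon_i^2\mid S_i)\le\sigma^2 .
\end{equation}
The training and validation halves have sizes $N\asymp n$ and $N'\asymp n$.

To study a fixed $\theta$, add one independent observation to the training half. On these $N+1$ points define
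\[
G=\big(C_\gamma(S_i,S_j)\big)_{i,j},\qquad \tau=N\lambda,\qquad H=G(G+\tau I)^{-1},\qquad \mathbf f=\big(f(S_i)\big)_i .
\]
The hat matrix $H$ is symmetric with eigenvalues in $[0,1]$, so $0\le H_{ii}\le1$. The next lemma combines the classical leave-one-out identity (Craven and Wahba, 1979) with clipping, in the manner of Mourtada et al.\ (2021).

\begin{lemma}[Reduction to a fixed design]\label{l:loo}
For every $\theta$,
\[
(N+1)\,E\|\wh f_\theta-f\|_P^2\le 2E\|(I-H)\mathbf f\|^2+(2\sigma^2+8M^2)\,E\|H\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $z_i$ be the unclipped prediction at $S_i$ from the other $N$ points. Thus $z_i=(Gc)_i$, where $c_i=0$ and $c_{-i}=(G_{-i,-i}+\tau I)^{-1}Z_{-i}$. The vector $(G+\tau I)c$ is $Z$ with its $i$th entry replaced by $z_i$, and $H$ maps it to $Gc$. Therefore $z_i=H_{ii}z_i+\sum_{j\ne i}H_{ij}Z_j$, or equivalently
\[
T_i:=(1-H_{ii})\{z_i-f(S_i)\}=-\{(I-H)\mathbf f\}_i+\sum_{j\ne i}H_{ij}\epsilon_j .
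\]
The clipped error $e_i=\clip_M(z_i)-f(S_i)$ satisfies both $|e_i|\le|z_i-f(S_i)|$ and $|e_i|\le2M$. Averaging these bounds with weights $1-H_{ii}$ and $H_{ii}$ gives $|e_i|\le|T_i|+2MH_{ii}$. Consequently
\[
E(e_i^2\mid S_1,\dots,S_{N+1})\le2\{(I-H)\mathbf f\}_i^2+2\sigma^2\sum_jH_{ij}^2+8M^2H_{ii}^2 .
\]
By symmetry, $Ee_i^2=E\|\wh f_\theta-f\|_P^2$ for every $i$. Sum over $i$ and take expectations.
\end{proof}

The two terms are bounded with classical devices: piecewise polynomial approximation of a smooth kernel (Birman and Solomyak, 1977), and a Jackson-type band-limited approximation (Nikol'skii, 1975). Eberts and Steinwart (2013) use the latter construction with a Gaussian in place of the function $\varphi$ below.

\begin{lemma}[Convergence rate at one grid point]\label{l:rate}
Assume A3, and let $f\in L_2(\R^d)\cap B^\alpha_{2s,\infty}$ with $\alpha\ge1$. If
\begin{equation}\label{e:rho}
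0<\rho<\frac{\alpha}{2\alpha+d}\qquad\text{and}\qquad\rho\le\frac\alpha4,
\end{equation}
then $E\|\wh f_{\theta_n}-f\|_P^2=o(n^{-2\rho})$ for some deterministic $\theta_n\in\Theta_n$.
\end{lemma}

\begin{proof}
Since $\rho/\alpha\le1/\max(4,d+2)$, the grid contains a point with $\lambda\asymp n^{-1}$ and $\gamma\asymp n^{-\rho/\alpha}$. For this point $\tau\asymp1$. By (\ref{e:rho}), $\rho d/\alpha<1-2\rho$, so we can fix $\xi>0$ such that
\[
\mu_n:=(n^\xi/\gamma)^d=o(n^{1-2\rho}).
\]
It suffices to show that both expectations on the right in Lemma \ref{l:loo} are $o(n^{1-2\rho})$.

\textbf{Step 1 (variance).} Fix an integer $\kappa\ge1/\xi$, and cover the unit ball by at most $C\mu_n$ disjoint cubes of side $\gamma n^{-\xi}$. On each cube, replace $x\mapsto C_\gamma(x,S_j)$ by its Taylor polynomial of degree $\kappa-1$ about the center. The derivatives of order $\kappa$ are bounded by $C\gamma^{-\kappa}$, so the error is at most $Cn^{-\xi\kappa}\le C/n$. Evaluating at $x=S_i$ gives a matrix $G_0$ with $\|G-G_0\|_F\le C$. Its rank is at most $C\mu_n$, a bound on the dimension of the space of piecewise polynomials. If $Q$ is the orthogonal projection onto the column space of $G_0$, then
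\[
\|H\|_F^2=\|QH\|_F^2+\|(I-Q)(G-G_0)(G+\tau I)^{-1}\|_F^2\le\operatorname{rank}Q+C\tau^{-2}\le C\mu_n .
\]

\textbf{Step 2 (smoothing).} Fix a real Schwartz function $\varphi$ with integral $1$ whose Fourier transform vanishes outside the unit ball. With $\delta=\gamma(\log n)^{-1/4}$ and $r$ as in (\ref{e:besov}), set
\[
u(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\int f(x+j\delta t)\varphi(t)\,dt .
\]
Then $f-u=\int(\Delta^r_{\delta t}f)\,\varphi(t)\,dt$. The inequalities of H\"older and Minkowski and (\ref{e:besov}) give
\begin{equation}\label{e:approx}
\|f-u\|_P^2\le\|p_S\|_q\,\|f-u\|_{2s}^2\le C\delta^{2\alpha}=o(n^{-2\rho}).
\end{equation}
Each term of $u$ is a convolution of $f$ with a dilate of $\varphi$. By Fourier inversion and Plancherel's theorem, for every $x$,
\[
u(x)=\int_{\|\omega\|\le1/\delta}w(\omega)e^{\mathrm i\omega^Tx}\,d\omega,\qquad\text{where }\|w\|_2\le C\|f\|_2 .
\]

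\textbf{Step 3 (bias).} We have $C_\gamma(x,y)=\int\nu(\omega)e^{\mathrm i\omega^T(x-y)}d\omega$ with $\nu(\omega)=\{\gamma^2/(4\pi)\}^{d/2}e^{-\gamma^2\|\omega\|^2/4}$. For $\|\omega\|\le1/\delta$,
\[
1/\nu(\omega)\le C\gamma^{-d}e^{\sqrt{\log n}/4}\le C\mu_n .
\]
Let $\mathbf u=(u(S_i))_i$. For every $c\in\R^{N+1}$, Cauchy--Schwarz gives
\[
(c^T\mathbf u)^2\le\int_{\|\omega\|\le1/\delta}\frac{|w|^2}{\nu}\,d\omega\ \int\Big|\sum_jc_je^{\mathrm i\omega^TS_j}\Big|^2\nu\,d\omega\le C\mu_n\,c^TGc .
\]
Take $c=(I-H)v$ with $\|v\|=1$. The eigenvalues of $(I-H)G(I-H)$ have the form $\tau^2y/(y+\tau)^2$ with $y\ge0$, so $c^TGc\le\tau$. Maximizing over $v$ gives $\|(I-H)\mathbf u\|^2\le C\mu_n$. Since $I-H$ is a contraction, (\ref{e:approx}) now yields
\[
E\|(I-H)\mathbf f\|^2\le2(N+1)\|f-u\|_P^2+C\mu_n=o(n^{1-2\rho}).\qedhere
\]
\end{proof}

The last lemma is the usual hold-out bound (Gy\"orfi et al., 2002, Chapter 7), arranged to treat bounded and normal errors together.

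\begin{lemma}[Selection by validation]\label{l:val}
If $nP(|\epsilon_i|>\log n)\to0$, then for any deterministic $\theta_n\in\Theta_n$,
\[
\|\wh f_{\wh\theta}-f\|_P^2=O_P\big(E\|\wh f_{\theta_n}-f\|_P^2+n^{-1}\log^3n\big).
\]
\end{lemma}

\begin{proof}
Condition on the training half. Write $e_\theta=\wh f_\theta-f$ and $R_\theta=\|e_\theta\|_P^2$. The selected $\wh\theta$ minimizes the validation average $\bar\ell_\theta$ of
\[
\ell_{\theta i}=\{Z_i-\wh f_\theta(S_i)\}^2-\epsilon_i^2=e_\theta(S_i)\{e_\theta(S_i)-2\epsilon_i\}.
\]
By (\ref{e:reg}), $E\ell_{\theta i}=R_\theta$ and $E\ell_{\theta i}^2\le BR_\theta$, where $B=4(M^2+\sigma^2)$.

Let $t=(\log n)^{-2}$, with $n$ so large that $tB\le1/2$. If $|\epsilon_i|\le\log n$, then $t\ell_{\theta i}\ge-t\epsilon_i^2\ge-1$. The polynomial $1-y+y^2$ is positive everywhere and is at least $e^{-y}$ for $y\ge-1$. Hence
\[
E\big[1\{|\epsilon_i|\le\log n\}\,e^{-t\ell_{\theta i}}\big]\le1-tR_\theta+t^2BR_\theta\le e^{-tR_\theta/2}.
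\]
Let $A$ be the event that $|\epsilon_i|\le\log n$ throughout the validation half, so that $P(A)\to1$. By independence,
\[
E\Big[1_A\sum_{\theta\in\Theta_n}\exp\{tN'(R_\theta/2-\bar\ell_\theta)\}\Big]\le|\Theta_n| .
\]
By Markov's inequality, the sum is at most $n|\Theta_n|$ with probability at least $P(A)-1/n$. On that event,
\[
R_{\wh\theta}\le2\bar\ell_{\wh\theta}+\frac{2\log(n|\Theta_n|)}{tN'}\le2\bar\ell_{\theta_n}+Cn^{-1}\log^3n .
\]
Finally, $E|\bar\ell_{\theta_n}|\le R_{\theta_n}+(BR_{\theta_n}/N')^{1/2}\le2R_{\theta_n}+B/N'$. Average this over the training half and apply Markov's inequality once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
The error in the regression of $X_{ij}$ on $S_i$ is $V_{ij}$. By (\ref{e:resid}), the error in the regression of $Y_i$ on $S_i$ is $V_i^T\beta_0+U_i$. All $p+1$ regressions satisfy (\ref{e:reg}) by A1, A2 and A4. Each error is a finite sum of bounded or normal variables, so a union bound gives $nP(|\epsilon_i|>\log n)\to0$. By Lemmas \ref{l:rate} and \ref{l:val}, a trend of smoothness $\alpha$ is therefore estimated with $\|\cdot\|_P$-error $o_P(n^{-\rho})$ whenever $(\alpha,\rho)$ satisfies (\ref{e:rho}). The term $n^{-1}\log^3n$ is negligible because $\rho<1/2$. The estimation errors are also bounded, by A4 and A5.

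It remains to find $\rho\in(0,1/4]$ such that both $(\alpha_Y,\rho)$ and $(\alpha_X,1/2-\rho)$ satisfy (\ref{e:rho}). If $d=1$, take $\rho=1/4$, which works because $\alpha_X,\alpha_Y\ge1$. If $d\ge2$, the first condition in (\ref{e:rho}) implies the second, so we may take any $\rho$ with
\[
\frac12-\frac{\alpha_X}{2\alpha_X+d}=\frac d{4\alpha_X+2d}<\rho<\min\Big\{\frac14,\ \frac{\alpha_Y}{2\alpha_Y+d}\Big\}.
\]
This interval is nonempty exactly when $\alpha_X>d/2$ and $4\alpha_X\alpha_Y>d^2$, as assumed in A6. Lemma \ref{l:plr} completes the proof.
\end{proof}

\section{Discussion}

The proof is short because Theorem \ref{t:1} needs much less than the general rate theorems supply. Rates in probability suffice, so a bound on the expected risk at a single grid point is enough, and the leave-one-out identity provides one. The inequalities in A6 that determine $\rho$ are strict, so a small power of $n$ can be lost in the variance. This is why a Taylor polynomial of fixed degree can replace entropy or eigenvalue estimates.

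Two awkward cases require no separate rate theorem. The error $V_i^T\beta_0+U_i$ may be neither bounded nor normal, but only its conditional variance and a weak tail bound are used. When $d=1$, a lengthscale grid with spacing $n^{-1/4}$ can miss the optimal lengthscale. The logarithm in the choice of $\delta$ still gives the rate $o_P(n^{-1/4})$, even at $\alpha=1$.

Like the original result, ours concerns the estimator that Wiecha et al.\ (2024) call theoretical DSR. It does not cover their version with Mat\'ern covariance fitted by restricted maximum likelihood. For a refit on the whole fold complement, Lemmas \ref{l:plr}--\ref{l:rate} apply unchanged, but Lemma \ref{l:val} would need a replacement because the final fit reuses the validation data. Feng and Simon (2019) note the same obstacle for cross-validation.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
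\item Aradillas Fernandez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J., and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.
\item Birman, M. Sh. and Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. \emph{Russian Mathematical Surveys} \textbf{32}, 15--89.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} \textbf{21}, C1--C68.
\item Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numerische Mathematik} \textbf{31}, 377--403.
\item Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electronic Journal of Statistics} \textbf{7}, 1--42.
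\item Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} \textbf{64}, 76--102.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. arXiv:2003.06202.
\item Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\item Mourtada, J., Va\v{s}kevi\v{c}ius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
\item Nikol'skii, S. M. (1975). \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer.
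\item Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science} \textbf{25}, 107--125.
\item Pim, I. V. M., de Carvalho, L. M. F., and Prates, M. O. (2026). Spatial confounding: A review of concepts, challenges, and current approaches. arXiv:2602.17792.
\item Reich, B. J., Hodges, J. S., and Zadnik, V. (2006). Effects of residual smoothing on the posterior of the fixed effects in disease-mapping models. \emph{Biometrics} \textbf{62}, 1197--1206.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} \textbf{56}, 931--954.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics} \textbf{48}, 1514--1538.
\item Thaden, H. and Kneib, T. (2018). Structural equation models for dealing with spatial confounding. \emph{The American Statistician} \textbf{72}, 239--252.
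\item Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli} \textbf{29}, 473--495. arXiv:2009.09304.
\item Wiecha, N., Hoppin, J. A., and Reich, B. J. (2024). Two-stage estimators for spatial confounding with point-referenced data. arXiv:2404.09358.
\end{list}

\end{document}
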